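# Active Online Similarity Learning Beyond the Hinge Loss: Mistake and Label Bounds for Unreliable Annotators

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hao, Zhao, Hoi and Miao bound the expected mistakes of an active online similarity learner by the hinge loss of a comparison matrix. This bound can be vacuous when the annotator errs even rarely, and the accompanying label count depends on the learner's own scores. We strengthen both parts of the theorem, with no assumption on the stream. The hinge loss is replaced by a loss indexed by a monotone *link*, which describes how the annotator's guaranteed accuracy grows with the similarity gap. We give two polynomial-time algorithms.

(i) LAAS takes a link as input. It satisfies the bound of Hao et al., with the same constants, for the new loss. In a second parameter setting it bounds mistakes and labels jointly through the margins of the comparison matrix. This joint bound is optimal up to a constant factor, and uniform sampling cannot attain it.

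(ii) LFS competes with all monotone links at once, at a logarithmic price. With $N$ labels in $T$ rounds its excess is $\tilde O(T\sqrt{B/N})$, where $B$ is the scaled squared norm of the comparison matrix. This is optimal up to logarithms.

**Keywords:** Similarity Learning, Selective Sampling, Massart Noise, Single-Index Models

## 1. INTRODUCTION

In relative similarity learning, an annotator is shown an anchor and two candidates and says which candidate is closer to the anchor. An active online learner predicts these answers on a stream and pays for only some of them. Hao et al. [16] proved that their PAAS algorithm, with parameters $\delta$ and $C$, makes at most

$$\frac{\max(1/C,D^2)}{\delta}\Big\{\Big(\frac{\delta+1}{2}\Big)^2\|M\|_F^2+(\delta+1)C\,L_T(M)\Big\}$$

mistakes in expectation, for every matrix $M$. Here $L_T$ is the cumulative hinge loss and $D$ bounds the norms of the instances. The best choice is $C=1/D^2$. Writing $B=D^2\|M\|_F^2$, it gives

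$$\frac{\delta+1}{\delta}L_T(M)+\frac{(\delta+1)^2}{4\delta}B. \tag{1}$$

This guarantee has two weaknesses. First, the hinge loss charges a wrong answer in proportion to the similarity gap. Rare slips on easy triplets can therefore push its expectation above $T/2$ for every $M$. Second, the expected number of labels is given as $\sum_t\mathbb E[\delta/(\delta+|p_t|)]$, where $p_t$ is the learner's own score. This does not identify any stream on which labels are saved.

We address both weaknesses. Our benchmark is defined on every stream, and for one choice of link it is at most $L_T(M)$. If $M$ has unit margin and the annotator's error probability is *at most* some nonincreasing function of the gap, the benchmark is the sum of these error bounds. The triplets and the actual error probabilities may be adversarial, and our second algorithm does not need to know the function.

Section 2 discusses earlier work. Section 3 gives the algorithms and theorems, Section 4 compares the bounds on explicit streams, and Section 5 concludes. The proofs are in the appendix.

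## 2. RELATED WORK

Our results draw on two lines of research: selective sampling, and learning under label noise.

**Selective sampling.** Online bilinear similarity learning was developed in [8, 10]. The query rule of PAAS comes from Cesa-Bianchi, Gentile and Zaniboni [5]; see also [21]. Randomized predictions sharpen bounds of this type, also with limited feedback [17]. All these guarantees compare with a convex surrogate loss, and minimizing such a loss can fail under random noise [20]. Covering arguments compete with the number of margin errors [1], but take exponential time.

Much smaller label counts than ours are known when the mean label is exactly a known function of the score [11, 25]. Other label bounds require a special instance distribution [27] or a stochastic gap between finitely many experts [4].

**Label noise.** Bylander introduced noise-corrected Perceptron updates [2] and studied noise that decreases with the margin [3]. Under Massart noise, labels are flipped with unknown probabilities at most $\eta$. Error $\eta+\varepsilon$ is then attainable in polynomial time [12], and statistical-query lower bounds indicate that going below $\eta$ is hard in general [23]. For i.i.d. data with margin $\gamma$, $\tilde O(\gamma^{-2}\varepsilon^{-2})$ examples suffice [7, 14]. For adversarial instances with all labels revealed, [13] proves the mistake bound $\eta T+O(T^{3/4}/\gamma)$.

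Chen et al. [9] introduced the model in which a link bounds the accuracy from below. Their algorithm and that of Chandrasekaran et al. [7], the closest work to ours, need the link as input. Methods for unknown links [15, 19] control squared error for Lipschitz links. We know of no earlier polynomial-time guarantee for the model of [9] with an unknown link.

**Borrowed ideas.** Weighting a noise-corrected update by the inverse margin is an idea of [7, 9, 14], and the analyses of [7, 14] already suggest a $\sqrt T$ online rate for a constant link. We realize this weight as a query probability. That uncertainty sampling implicitly changes the loss was observed in [22]. The root-finding step of LFS is a form of defensive forecasting [26]. Its threshold tests resemble those of [24], and its potential is a standard group norm [18]. Our lower bound uses the information argument of [6].

## 3. ACTIVE ONLINE SIMILARITY LEARNING WITH UNRELIABLE LABELS

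We first define the protocol and the benchmark, then describe the two algorithms and state their guarantees.

### 3.1 Problem Formulation

In round $t$ the environment chooses a triplet $(x_t,x_t^1,x_t^2)$ in $\mathbb R^d$ and a hidden number $b_t\in[-1,1]$. Both may depend on the whole past. The learner sees the triplet, predicts $\hat y_t\in\{\pm1\}$, and chooses $Z_t\in\{0,1\}$. The label $y_t\in\{\pm1\}$ has conditional mean $b_t$ and is conditionally independent of $(\hat y_t,Z_t)$. It is revealed only if $Z_t=1$. The setting of [16] is the special case of a fixed sequence, with $b_t=y_t$.

Let $X_t=x_t(x_t^1-x_t^2)^\top$, and let $D$ be a known bound on $\|X_t\|_F$. For a fixed matrix $M$, write

$$f_t=\langle M,X_t\rangle=x_t^\top M(x_t^1-x_t^2),\qquad B=D^2\|M\|_F^2,\qquad L_T(M)=\sum_t[1-y_tf_t]_+ .$$

The expected numbers of mistakes and queries are $E_T=\mathbb E\sum_t\mathbb I(\hat y_t\ne y_t)$ and $Q_T=\mathbb E\sum_tZ_t$. We write $\mathrm{clip}$ for projection onto $[-1,1]$.

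A *link* is any nondecreasing function $\sigma:[0,\infty)\to[0,1]$. It need not be continuous. Our benchmark is

$$\Psi_T(M,\sigma)=\mathbb E\sum_{t=1}^T\psi\big(f_t,b_t,\sigma(|f_t|)\big),\qquad
\psi(f,b,\theta)=\frac{1-\theta\min(|f|,1)+\big[\theta|f|-bf\big]_+}{2}.$$

Two cases explain the definition.

* For $\sigma\equiv1$, the loss is $\frac12(\max(|f|,1)-bf)$. This is the mean of $\max\{0,(1-yf)/2,-yf\}$, which is at most the hinge loss. Hence
$$\Psi_T(M,1)\le\mathbb E\,L_T(M). \tag{2}$$
* Suppose that in every round
$$|f_t|\ge1\quad\text{and}\quad b_t\,\mathrm{sign}(f_t)\ge\sigma(|f_t|). \tag{3}$$
The annotator then disagrees with $M$ with probability at most $\eta_t=(1-\sigma(|f_t|))/2$, and $\Psi_T=\mathbb E\sum_t\eta_t$. Massart noise corresponds to $\sigma\equiv1-2\eta$. An annotator who is at least as accurate as a Bradley–Terry model corresponds to $\sigma(u)=\tanh(cu)$.

The theorems below do not assume (3).

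To measure label cost, for $\kappa\ge0$ let

$$S_T(M,\sigma,\kappa)=\mathbb E\sum_{t=1}^T\chi_t,\qquad
\chi_t=\begin{cases}1/\max(|f_t|,1)&\text{if }\sigma(|f_t|)\ge\kappa,\\ 1&\text{otherwise.}\end{cases}$$

This is a soft count of the difficult triplets. It is at most $T$, and it does not involve the learner's scores.

### 3.2 LAAS: Link-Aware Active Similarity Learning

LAAS splits the magnitude of its score into a margin $a_t$ and an anticipated reliability $r_t$. It queries with probability inversely proportional to $a_t$, and it moves only by the part of the label that it did not anticipate.

> **Algorithm 1 (LAAS).** Input: link $\sigma$, $\delta>0$, $\rho\in(0,1]$, $\kappa\ge0$. Set $M_1=0$. For $t=1,\dots,T$:
>
> 1. Compute $p_t=\langle M_t,X_t\rangle$ and $s_t=\mathrm{clip}(p_t/\delta)$.
> 2. Compute $a_t=\inf\{a\ge1:\ \delta a+[\sigma(a)-\kappa/a]_+\ge|p_t|\}$ and $r_t=[\,|p_t|-\delta a_t]_+$.
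> 3. Predict $+1$ with probability $(1+s_t)/2$, and $-1$ otherwise.
> 4. Draw $Z_t$ with $\Pr(Z_t=1)=\rho/a_t$.
> 5. Set $M_{t+1}=M_t+Z_t(y_t-r_ts_t)X_t/D^2$.

A round costs $O(d^2)$ operations and one monotone scalar root search. For $|p_t|>\delta$ the query probability is $\rho\delta/(|p_t|-r_t)$, which decays like that of PAAS.

### 3.3 LFS: Link-Free Similarity Learning

The link is rarely known, and a fine discretization of all links has exponential size. However, LAAS uses the link only to attach a weight $1/a$ to a reliability $r$, and this weight is nonincreasing in $r$. Such a weight is approximately a nonnegative combination of ramps, with coefficients summing to at most one. LFS therefore keeps one matrix per ramp.

For $\delta\ge1$, set

$$K=2+\lceil(\delta+1)\ln T\rceil,\qquad q=2+2\ln K,\qquad \Gamma=e(q-1).$$

Let $g_k=1-(1+1/\delta)^{-k}$ for $0\le k<K$, and let $g_K=1$. For $1\le k\le K$, the ramp $\phi_k$ equals $1$ on $[0,g_{k-1}]$, equals $0$ on $[g_k,1]$, and is linear in between. For a tuple of matrices $\Theta=(\Theta_1,\dots,\Theta_K)$, let $\|\Theta\|=(\sum_k\|\Theta_k\|_F^q)^{1/q}$.

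> **Algorithm 2 (LFS).** Input: $T$, $\delta\ge1$, $\rho\in(0,1]$. Set $\Theta=0$. For $t=1,\dots,T$:
>
> 1. Let $W_k=(\|\Theta_k\|_F/\|\Theta\|)^{q-2}\,\Theta_k/(\Gamma D^2)$, with $W_k=0$ if $\Theta=0$.
> 2. Let $F_t(r)=\sum_k\phi_k(r)\langle W_k,X_t\rangle$ and $s_t=\mathrm{clip}(F_t(0)/\delta)$.
> 3. Let $r_t$ be the least $r\in[0,1]$ with $F_t(r)=(\delta+r)s_t$.
> 4. Predict $+1$ with probability $(1+s_t)/2$, and $-1$ otherwise.
> 5. With probability $\rho$, query $y_t$ and add $(y_t-r_ts_t)\phi_k(r_t)X_t$ to each $\Theta_k$.

The root in step 3 exists. If $|F_t(0)|\le\delta$, it is $0$. Otherwise $s_tF_t(r)-\delta-r$ is continuous, positive at $0$, and negative at $1$ because $F_t(1)=0$. Since $F_t$ is piecewise linear, a round takes $O(Kd^2)$ operations.

### 3.4 Theoretical Analysis

In the following statements $\Psi_T$ and $S_T$ are evaluated at the given $M$, $\sigma$ and $\kappa$.

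**THEOREM 1.** *For every stream, link $\sigma$ and matrix $M$, LAAS has $Q_T\le\rho T$ and satisfies the following.*

*(a) If $\kappa=0$, then*
$$E_T\le\frac{\delta+1}{\delta}\Psi_T+\frac{(\delta+1)^2}{4\delta\rho}B .$$

*(b) If $\kappa=1/\delta$, then*
$$E_T+\frac{Q_T}{4\delta\rho}\le\Psi_T+\frac{S_T}{2\delta}+\frac{\delta B}{4\rho}.$$

**Remark.** By (2), part (a) with $\sigma\equiv1$ and $\rho=1$ implies the bound (1) for every $\delta$. If upper bounds $\Psi$ and $B$ are known, optimizing $\delta$ gives
$$E_T\le\Psi+\sqrt{\Psi B/\rho}+B/\rho. \tag{4}$$
The proof treats each round separately. The link may therefore change from round to round, for example with the worker, provided that the learner is told.

**Remark.** Suppose that a label costs $\nu$ mistakes. Take $\delta=\min\{(S/(\nu B))^{1/3},\sqrt{S/B}\}$ and $\rho=\min\{1,1/(4\nu\delta)\}$. Whenever $S_T\le S$, part (b) gives
$$E_T+\nu Q_T\le\Psi_T+\tfrac32\max\big\{(\nu BS^2)^{1/3},\sqrt{BS}\big\}. \tag{5}$$

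The next theorem removes the need to know the link.

**THEOREM 2.** *On every stream, LFS has $Q_T=\rho T$. Simultaneously for all matrices $M$ and all links $\sigma$,*
$$E_T\le\Big(\frac{\delta+1}{\delta}\Big)^3\Psi_T+\Gamma\,\frac{(\delta+1)^2}{4\delta\rho}B+1,$$
*where $\Gamma=e(1+2\ln K)=O\big(1+\ln\delta+\ln\ln(3T)\big)$.*

**Remark.** With $\rho=N/T$ and $\delta$ tuned to upper bounds $\Psi$ and $B\ge1$, the excess over $\Psi$ is $\tilde O(\sqrt{\Psi BT/N}+BT/N)$. For $B\le N$, the choice $\delta=\sqrt{N/B}$ gives excess $\tilde O(T\sqrt{B/N})$ without knowledge of $\Psi$.

Finally, these rates cannot be improved, even with unlimited computation.

**THEOREM 3.** *Let $2\le J<d$ be integers, let $n$ be a multiple of $J$ with $T/\sqrt J\le n\le T$, and let $0<\nu\le1$. Consider any learner, which may be told the link. For each statement below there are a stream with $D=1$, a link and a matrix for which it holds. They satisfy (3), $B=2J$, and $S_T\le2n$ for all $\kappa\le1$.*

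*(i) $E_T+\nu Q_T-\Psi_T\ge\frac1{12}\max\{(\nu Jn^2)^{1/3},\sqrt{Jn}\}$.*

*(ii) If the learner queries every round with the same fixed probability, then $E_T+\nu Q_T-\Psi_T\ge\frac18\min\{n,(\nu JnT)^{1/3}\}$.*

*(iii) If the learner always has $Q_T\le N$, where $N\ge J$, then $E_T-\Psi_T\ge\frac n{12}\sqrt{J/N}$.*

**Remark.** Part (i) matches (5) up to a constant. Part (ii) shows that uniform sampling can lose a factor of order $(T/n)^{1/3}$, which can reach $B^{1/6}$. Part (iii) with $n=T$ matches Theorem 2 up to logarithms.

## 4. COMPARISON ON EXPLICIT STREAMS

We report no experiments. This section evaluates the bounds in four settings.

### 4.1 Fixed Label Sequences

In the setting of [16], Theorem 1(b) with $\sigma\equiv1$ and $\delta=1$ gives

$$Q_T\le4\rho L_T(M)+2\rho\sum_t\frac1{\max(|f_t|,1)}+B .$$

Labels are thus saved whenever some matrix of moderate norm has small loss and mostly large gaps. On such sequences $\Psi_T\ge L_T/2$, so the loss term improves by at most a factor of two. The large gains in that term arise with random labels.

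### 4.2 Bounded and Gap-Dependent Noise

Under Massart noise with margin $\gamma$, we have $\Psi_T=\eta T$ and $B=\gamma^{-2}$. Bound (4) becomes

$$E_T\le\eta T+\frac{\sqrt{\eta T/\rho}}{\gamma}+\frac1{\rho\gamma^2},$$

using at most $\rho T$ labels in expectation. The bound of [13] has excess $O(T^{3/4}/\gamma)$ and uses all labels.

Now let the data be i.i.d. and satisfy (3) for an unknown link, with $B=\gamma^{-2}$. Run LFS with $\rho=1$ and $\delta=1/\varepsilon$, and output the prediction rule of a uniformly random round. Its expected error is $E_T/T$. By Theorem 2, this is at most $\mathbb E\,\eta_1+O(\varepsilon)$ after $\tilde O(\gamma^{-2}\varepsilon^{-2})$ examples. So the rate of [7, 14] for a constant link holds for every unknown monotone link.

### 4.3 A Stream on Which the Earlier Bounds Are Vacuous

Fix $0<\eta<1/2$ and use triplets $(z_te_1,e_1,0)$. Take $n$ rounds with $z_t=1$ and $n$ rounds with $z_t=\eta$, all with $b_t=1-2\eta$. The remaining rounds have $z_t=\eta/2$ and $b_t=0$. Choose $n$ so that $1\le T-2n\le\eta T$.

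Let $w=M_{11}$. If $w\ge0$, one round of each of the first two types together have expected hinge loss at least

$$\eta(1+w)+(1-\eta)(1-\eta w)\ge1 .$$

If $w<0$ or $b_t=0$, a single round has expected hinge loss at least $1-b_tf_t\ge1$. Hence $\mathbb E\,L_T(M)\ge T/2$ for every $M$.

The same holds for every nonnegative convex margin loss with value at least $1$ at zero, since it dominates $z\mapsto[1-kz]_+$ for some $k$. The Massart rate of this stream is $1/2$, so Massart bounds also give at least $T/2$.

In contrast, $M=(2/\eta)e_1e_1^\top$ and $\sigma(u)=(1-2\eta)\mathbb I(u\ge2)$ give $\Psi_T\le\frac32\eta T$ and $B=4/\eta^2$. For $\eta=T^{-1/3}$, $\delta=1$ and constant $\rho$, Theorem 2 gives $\tilde O(T^{2/3})$ mistakes.

### 4.4 Streams with Few Close Comparisons

Let $D=\|M^*\|_F=1$, $M=M^*/\gamma$ with $\gamma\le1$, and $\sigma\ge\kappa$. Suppose that for some $\Lambda\ge1$ and every $z>0$, at most $\Lambda zT$ rounds have $|\langle M^*,X_t\rangle|\le z$. Then

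$$S_T\le\int_0^1\min(T,\Lambda T\gamma/w)\,dw\le\Lambda\gamma T\ln(e/\gamma).$$

The label-dependent term in (5) is therefore at most $(\nu\Lambda^2T^2\ln^2(e/\gamma))^{1/3}$, which depends only logarithmically on $1/\gamma$.

## 5. CONCLUSIONS

The mistake bound of [16] remains true, for a modified sampler, when the hinge loss is replaced by a benchmark that tolerates unreliable annotators. The label cost can be bounded optimally through the margins of the comparison matrix. The mistake guarantee also extends to all monotone links at once.

Three questions remain. First, LFS queries at a constant rate, and we do not know whether (5) is efficiently attainable with an unknown link. Second, LFS predicts with several matrices, whereas retrieval systems would prefer one. Third, the factor $\Gamma$ may be removable.

## Appendix

We drop the index $t$ within a round and write

$$c=rs,\qquad u=|f|,\qquad \bar u=\max(u,1),\qquad v=\min(u,1),\qquad \pi=\frac{1-bs}2 .$$

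Thus $u=v\bar u$, and $\pi$ is the conditional probability of a mistake. In both algorithms $r>0$ implies $|s|=1$, so $|c|=r$ and $cs=r$. Consequently

$$\tfrac12(y-c)^2=\tfrac12(1-r^2)-c(y-c),\qquad -(b-c)s=2\pi-(1-r). \tag{6}$$

### Theoretical Analysis on LAAS

The proof of Theorem 1 rests on two lemmas. The first is also used for LFS.

**LEMMA 1.** *For all $\omega,\theta\in[0,1]$,*
$$\omega(b-c)f\ge1-r-2\psi(f,b,\theta)+v(\theta-r)(\omega\bar u-1).$$

PROOF. Since $cf\le ru$ and $0\le\omega\le1$,
$$\omega(b-c)f\ge\omega u(\theta-r)-\omega(\theta u-bf)\ge\omega u(\theta-r)-[\theta u-bf]_+ .$$
Next, $\omega u(\theta-r)=v(\theta-r)+v(\theta-r)(\omega\bar u-1)$, and $v(\theta-r)\ge v\theta-r$. Finally, $v\theta-r-[\theta u-bf]_+=1-r-2\psi(f,b,\theta)$. □

**LEMMA 2.** *In every round of LAAS, $p=(\delta a+r)s$ and $0\le r\le1$. With $\psi=\psi(f,b,\sigma(u))$,*
$$\frac{(b-c)f}{a}\ge1-r-2\psi+\kappa\Big(\frac1a-\chi\Big).$$

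PROOF. If $|p|\le\delta$, then $a=1$, $r=0$ and $p=\delta s$. Otherwise $a\le|p|/\delta$, so $r=|p|-\delta a$ and $s=\mathrm{sign}(p)$. This proves the identity.

The map $a'\mapsto\delta a'+[\sigma(a')-\kappa/a']_+$ is increasing. Hence, for $w>a$ and $a'\in(a,w]$, we have $|p|\le\delta a'+[\sigma(w)-\kappa/a']_+$. Letting $a'\downarrow a$ gives
$$r\le[\sigma(w)-\kappa/a]_+\qquad\text{for all }w>a. \tag{7}$$
In particular $r\le1$. If $\bar u<a$, then every $a'\in[\bar u,a)$ has $|p|>\delta a'+\sigma(u)-\kappa/a'$. Letting $a'\uparrow a$ gives
$$r\ge\sigma(u)-\kappa/a\qquad\text{if }\bar u<a. \tag{8}$$

Apply Lemma 1 with $\omega=1/a$ and $\theta=\sigma(u)$. It remains to show that $G=v(\theta-r)(\bar u/a-1)$ is at least $\kappa(1/a-\chi)$. Note that $\chi\ge1/\bar u$ always.

* If $\bar u=a$, then $G=0$ and the claim holds.
* If $\bar u>a$ and $\theta<\kappa$, then $u=\bar u$, and (7) gives $r\le\theta$. So $G\ge0$, while $\chi=1\ge1/a$.
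* If $\bar u>a$ and $\theta\ge\kappa$, then $v=1$, and (7) gives $\theta-r\ge\kappa/a$. So $G\ge\kappa\frac{\bar u}{a}\big(\frac1a-\frac1{\bar u}\big)\ge\kappa\big(\frac1a-\frac1{\bar u}\big)$.
* If $\bar u<a$, then (8) gives $G\ge\kappa\frac{v\bar u}{a}\big(\frac1a-\frac1{\bar u}\big)$. The bracket is negative and $v\bar u/a\le1$, so again $G\ge\kappa\big(\frac1a-\frac1{\bar u}\big)$. □

PROOF OF THEOREM 1. Since $a_t\ge1$, we have $Q_T=\rho\,\mathbb E\sum_t1/a_t\le\rho T$.

For $\lambda>0$ let $V_t=\frac{D^2}{2}\|M_t-\lambda M\|_F^2$, so that $V_1=\lambda^2B/2$. On a queried round, use $\|X\|_F\le D$, the first identity in (6), and $p-c=\delta as$ to get
$$V_t-V_{t+1}\ge(y-c)(\lambda f-p)-\tfrac12(y-c)^2=(y-c)(\lambda f-\delta as)-\tfrac12(1-r^2).$$

Let $\mathbb E_t$ denote expectation given the past and $(X_t,b_t)$. The query has probability $\rho/a$ and is independent of $y$. By the second identity in (6) and Lemma 2,
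$$\frac{\mathbb E_t[V_t-V_{t+1}]}{\rho}\ge2\delta\pi-2\lambda\psi+\lambda\kappa\Big(\frac1a-\chi\Big)+(\lambda-\delta)(1-r)-\frac{1-r^2}{2a}. \tag{9}$$
The expectations of the left sides sum to at most $\lambda^2B/(2\rho)$.

For (a), take $\lambda=\delta+1$. Since $(1-r^2)/(2a)\le1-r$, the right side of (9) is at least $2\delta\pi-2(\delta+1)\psi$. Hence
$$2\delta E_T-2(\delta+1)\Psi_T\le\frac{(\delta+1)^2B}{2\rho}.$$

For (b), take $\lambda=\delta$, so that $\lambda\kappa=1$. The right side of (9) is at least $2\delta(\pi-\psi)+\frac1{2a}-\chi$. Hence
$$2\delta(E_T-\Psi_T)+\frac{Q_T}{2\rho}-S_T\le\frac{\delta^2B}{2\rho}.$$

Dividing each inequality by $2\delta$ gives the theorem. □

### Theoretical Analysis on LFS

We first represent an arbitrary link by ramps. Fix $\sigma$. Set $h_K=0$ and, for $0\le k<K$,
$$h_k=\sup\{1/\max(w,1):\ w\ge0,\ \sigma(w)\ge g_{k+1}\},$$
where the supremum of the empty set is $0$. Then $1\ge h_0\ge\dots\ge h_K$. So the numbers $\mu_k=h_{k-1}-h_k$ are nonnegative and sum to at most $1$. The function $h=\sum_{k=1}^K\mu_k\phi_k$ satisfies $h_k\le h\le h_{k-1}$ on $[g_{k-1},g_k]$.

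**LEMMA 3.** *In every round of LFS,*
$$h(r)(b-c)f\ge1-r-2(1+1/\delta)^2\,\psi(f,b,\sigma(u))-1/T .$$

PROOF. Let $\theta=\sigma(u)$, and choose $k$ with $r\in[g_{k-1},g_k]$.

If $\theta<r$, then every $w$ with $\sigma(w)\ge g_k$ exceeds $u$, so $h(r)\le h_{k-1}\le1/\bar u$. If $k<K$ and $\theta\ge g_{k+1}$, then $\theta\ge r$ and $h(r)\ge h_k\ge1/\bar u$. In both cases $(\theta-r)(h(r)\bar u-1)\ge0$. Since $\psi\ge0$, Lemma 1 with $\omega=h(r)$ proves the claim.

In the remaining case $r\le\theta$, and either $k=K$ or $\theta<g_{k+1}$. If $k\le K-2$, then
$$1-r\le1-g_{k-1}=(1+1/\delta)^2(1-g_{k+1})\le(1+1/\delta)^2(1-\theta).$$
If $k\ge K-1$, then $1-r\le(1+1/\delta)^{-(K-2)}\le1/T$, because $\ln(1+1/\delta)\ge1/(\delta+1)$. Either way,
$$2\psi(f,b,r)=(1-v)+v(1-r)+[ru-bf]_+\le2(1+1/\delta)^2\psi(f,b,\theta)+1/T .$$
Now apply Lemma 1 with $\omega=h(r)$ and with $r$ in place of $\theta$. Its last term vanishes, and the claim follows. □

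**LEMMA 4.** *Let $\Phi(\Theta)=\|\Theta\|^2/(2\Gamma D^2)$. On a queried round of LFS, $\Phi$ increases by at most $\delta(y-c)s+(1-r)$.*

PROOF. Let $A(\Theta)=\sum_k\|\Theta_k\|_F^q$. By Hölder's inequality, its second derivative in a direction $\Delta$ is at most
$$q(q-1)\sum_k\|\Theta_k\|_F^{q-2}\|\Delta_k\|_F^2\le q(q-1)A^{1-2/q}\|\Delta\|^2 .$$
The map $A\mapsto\frac12A^{2/q}$ is concave with derivative $\frac1qA^{2/q-1}$. So, away from the origin, the second derivative of $\frac12\|\Theta\|^2$ in direction $\Delta$ is at most $(q-1)\|\Delta\|^2$. Moreover, $\Phi$ is continuously differentiable everywhere, with gradient $W=(W_k)$. Therefore
$$\Phi(\Theta+\Delta)-\Phi(\Theta)\le\langle W,\Delta\rangle+\frac{(q-1)\|\Delta\|^2}{2\Gamma D^2}.$$

For $\Delta_k=(y-c)\phi_k(r)X$ we have $\|\Delta\|^2\le K^{2/q}D^2(y-c)^2\le eD^2(y-c)^2$. The increase is thus at most $(y-c)F(r)+\frac12(y-c)^2$. By (6) and $F(r)=\delta s+c$, this equals $\delta(y-c)s+\frac12(1-r^2)$. Finally, $\frac12(1-r^2)\le1-r$. □

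PROOF OF THEOREM 2. The query count is immediate. Fix $M$ and $\sigma$, and define
$$H(\Theta)=(\delta+1)\sum_k\mu_k\langle M,\Theta_k\rangle-\Phi(\Theta).$$
Then $H(0)=0$. Since $\sum_k\mu_k\le1$ and $\|\Theta_k\|_F\le\|\Theta\|$, for every $\Theta$ we have
$$H(\Theta)\le(\delta+1)\|M\|_F\|\Theta\|-\frac{\|\Theta\|^2}{2\Gamma D^2}\le\frac{\Gamma(\delta+1)^2B}{2}.$$

By Lemma 4 and (6), the conditional expected increase of $H$ in one round, divided by $\rho$, is at least
$$(\delta+1)h(r)(b-c)f+2\delta\pi-(\delta+1)(1-r).$$
By Lemma 3, this is at least
$$2\delta\pi-(\delta+1)\big[\,2(1+1/\delta)^2\psi(f,b,\sigma(u))+1/T\,\big].$$
Summing over the rounds and taking expectations,
$$2\delta E_T\le2(\delta+1)(1+1/\delta)^2\Psi_T+(\delta+1)+\frac{\Gamma(\delta+1)^2B}{2\rho}.$$
Divide by $2\delta$ and use $\delta\ge1$. The algorithm depends on neither $M$ nor $\sigma$, so the bound holds for all of them. □

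### Theoretical Analysis on the Lower Bounds

PROOF OF THEOREM 3. Fix $\beta\in(0,1/2]$ and draw $\xi$ uniformly from $\{\pm1\}^J$. During the first $n$ rounds, present each triplet $(e_i,e_i,0)$ with $i\le J$ exactly $n/J$ times, with independent labels of mean $\beta\xi_i$. In the remaining rounds present $(e_{J+1},e_{J+1},0)$ with label $+1$.

Let $M=\mathrm{diag}(\xi_1,\dots,\xi_J,\sqrt J,0,\dots,0)$. Let $\sigma(u)=\beta$ for $u\le1$ and $\sigma(u)=1$ for $u>1$. Then (3) holds, $B=2J$, and $\Psi_T=n(1-\beta)/2$. For $\kappa\le1$ we have $S_T\le n+T/\sqrt J\le2n$.

In a round of type $i\le J$, the mistake probability is $(1-\beta)/2+\beta\Pr(\hat y_t\ne\xi_i)$. In particular $E_T\ge\Psi_T$.

Let $N_i$ count the queries in rounds of type $i$. Compare the laws of the learner's coins and observations under $\xi$ and under $\xi$ with its $i$-th sign reversed. By the chain rule, their Kullback–Leibler divergence is
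$$\mathbb E_\xi[N_i]\,\beta\ln\frac{1+\beta}{1-\beta}\le4\beta^2\,\mathbb E_\xi[N_i].$$
By Pinsker's inequality, in any round of type $i$ the two probabilities of predicting the wrong sign of coordinate $i$ sum to at least $1-\beta\sqrt{2\mathbb E_\xi[N_i]}$.

Let $\bar N$ be the expected number of queries in the first $n$ rounds, averaged over $\xi$. Averaging over $\xi$ and $i$ and using Jensen's inequality,
$$\operatorname{avg}_\xi(E_T-\Psi_T)\ge\frac{\beta n}{2}\Big(1-\beta\sqrt{2\bar N/J}\Big).$$
Hence
$$\text{either}\quad\operatorname{avg}_\xi(E_T-\Psi_T)\ge\frac{\beta n}{4},\quad\text{or}\quad\bar N>\frac{J}{8\beta^2}. \tag{10}$$

For (iii), take $\beta=\sqrt{J/(8N)}$. The second alternative is impossible, and $\beta n/4\ge\frac n{12}\sqrt{J/N}$. Since $\bar N\le n$ always, the same choice with $N=n$ gives the term $\sqrt{Jn}/12$ in (i).

Next suppose that the average label cost is at least $\nu'\bar N$. Take $\beta=\frac12\min\{1,(\nu'J/n)^{1/3}\}$. Either alternative in (10) then gives
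$$\operatorname{avg}_\xi(E_T+\nu Q_T-\Psi_T)\ge\tfrac18\min\{n,(\nu'Jn^2)^{1/3}\}.$$
For any learner we may take $\nu'=\nu$. This completes (i), because $\nu J\le n$. A learner with a fixed query probability has $Q_T=\bar NT/n$, so we may take $\nu'=\nu T/n$, which gives (ii). In each case some $\xi$ attains at least the average. □
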